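\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}
\DeclareMathOperator{\diag}{diag}
\def\rbb{\mathbb{R}}
\def\trp{^{\top}}
\def\half{\tfrac{1}{2}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Convergence Proof for a Direct Coupling\\ Coherent Quantum Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of Petersen's theorem on direct coupling quantum observers. The theorem concerns a closed linear quantum plant with zero Hamiltonian, and states that a suitably coupled observer with a positive definite Hamiltonian matrix estimates one quadrature of each plant mode in time average. The proof shows that the estimation error is the derivative of a quantity which is bounded by conservation of energy. The system equations are never solved. A one mode example illustrates the argument.
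\end{abstract}

\section{Introduction}
A coherent quantum observer is a quantum system which is connected to a quantum plant so that its output follows chosen plant variables. The connection can be made through a field, as in \cite{MJ12,VP13}, or through an interaction Hamiltonian. The second kind of connection is called direct coupling; see \cite{ZJ11}. In both cases, the linear quantum system models of \cite{JNP08} provide a convenient setting.

In the paper \cite{P14}, Petersen constructed a direct coupling observer for a closed linear plant with zero Hamiltonian. The main result, \cite[Theorem 2]{P14}, states that this observer estimates one quadrature of each plant mode with an error whose time average tends to zero. The proof solves the coupled equations by Laplace transforms, bounds a matrix exponential, and estimates the integral of that exponential.

The construction was extended to observer networks in \cite{P15} and to reduced order observers in \cite{PH16}. These papers replace the Laplace transforms by a shift of the observer variables to their equilibrium, and keep the estimates for the matrix exponential. The argument in \cite[Section V]{PH16} is the simplest earlier proof known to us which covers the whole theorem. Time averages for closed linear quantum systems can also be computed by diagonalization, as in \cite[Sections 2 and 3]{VP18}.

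In this paper, we prove the theorem of \cite{P14}, under its original assumptions, without shifting or diagonalizing the system and without a matrix exponential. The observer equation already says that the estimation error is a fixed matrix times the derivative of the observer variables. Hence it is enough to know that these variables are bounded, and this can be read off from the total Hamiltonian.

The ingredients are not new. The constancy of the plant output and the use of a conserved energy to obtain a bound are both taken from \cite{P14}. The principle that the derivative of a bounded quantity averages to zero is the one behind the virial theorem of Clausius \cite{C1870}. Our contribution is to apply this principle directly to the estimation error, which makes the rest of the earlier calculations unnecessary.

\section{Quantum Linear Systems}
A closed linear quantum system has a vector $x$ of $n$ self-adjoint variables, with $n$ even, which satisfy $[x_j,x_k]=2i\Theta_{jk}$. Here
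\begin{equation}
\label{theta}
\Theta=\diag(J,\ldots,J),\qquad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},
\end{equation}
so that $\Theta\trp=-\Theta$ and $\Theta^2=-I$. A Hamiltonian $\half x\trp Rx$, with $R$ real and symmetric, generates the dynamics
\begin{equation}
\label{linear}
\dot x(t)=2\Theta Rx(t);
\end{equation}
e.g., see \cite{JNP08,P14}. Since (\ref{linear}) is linear with real coefficients, $x(t)=\Phi(t)x(0)$ for a real matrix $\Phi(t)$. This matrix is the same whether the entries of $x(0)$ are operators or real numbers. In the second case, we call $x(t)$ a \emph{real solution}.

\section{Direct Coupling Coherent Quantum Observers}
\label{sec:obs}
We use the setting of \cite{P14}. The plant has $n_p$ variables $x_p$ and the observer has $n_o$ variables $x_o$, which commute with those of the plant. Their commutation matrices $\Theta_1$ and $\Theta_2$ have the form (\ref{theta}), and their Hamiltonian matrices are $R_p$ and $R_o$. We write $A_p=2\Theta_1R_p$. A matrix $R_c\in\rbb^{n_p\times n_o}$ couples the two systems through the total Hamiltonian
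\begin{equation}
\label{total}
\half x_p\trp R_px_p+x_p\trp R_cx_o+\half x_o\trp R_ox_o.
\end{equation}
By (\ref{linear}), the augmented system is
\begin{equation}
\label{aug}
\begin{aligned}
\dot x_p&=A_px_p+2\Theta_1R_cx_o, & z_p&=C_px_p,\\
\dot x_o&=2\Theta_2(R_ox_o+R_c\trp x_p), & z_o&=C_ox_o.
\end{aligned}
\end{equation}
The matrices $C_p\in\rbb^{m_p\times n_p}$ and $C_o\in\rbb^{m_p\times n_o}$ select the plant output $z_p$ and its estimate $z_o$.

\begin{definition}[\cite{P14}]
The triple $(R_o,R_c,C_o)$ is a \emph{direct coupled linear quantum observer} for the plant if the system (\ref{aug}) satisfies
\begin{equation}
\label{average}
\lim_{T\to\infty}\frac1T\int_0^T\big(z_p(t)-z_o(t)\big)\,dt=0.
\end{equation}
\end{definition}

\begin{remark}
\label{real}
The average in (\ref{average}) equals $M(T)x_a(0)$, where $x_a$ is the vector of all plant and observer variables and $M(T)$ is a real matrix. The convergence proved in \cite{P14}, and here, is $M(T)\to0$. This implies convergence on every vector in the common domain of the initial variables, and in mean square in every state with finite second moments. Now $M(T)\to0$ exactly when $M(T)\xi\to0$ for every real vector $\xi$. Hence we need only prove (\ref{average}) for real solutions.
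\end{remark}

\section{Convergence of the Direct Coupling Coherent Quantum Observer}
\label{sec:proof}
The assumptions of \cite{P14} on the plant are $m_p=n_p/2$ and
\begin{equation}
\label{plant}
A_p=0,\quad C_p=\beta\trp,\quad \beta=\diag(\beta_1,\ldots,\beta_{m_p}),
\end{equation}
with blocks $\beta_i\in\rbb^{2\times1}$. The assumptions on the observer are
\begin{equation}
\label{observer}
R_o>0,\quad R_c=\beta\alpha\trp,\quad C_oR_o^{-1}\alpha=-I
\end{equation}
for some $\alpha\in\rbb^{n_o\times m_p}$. We now prove (\ref{average}) in two steps. Fix a real solution of (\ref{aug}) and abbreviate $w=R_ox_o+\alpha z_p$, so that the observer equation reads $\dot x_o=2\Theta_2w$.

\emph{The error is a derivative.} From $C_oR_o^{-1}\alpha=-I$ and $\Theta_2^2=-I$,
\begin{equation}
\label{key}
z_p-z_o=-C_oR_o^{-1}w=\half C_oR_o^{-1}\Theta_2\,\dot x_o.
\end{equation}

\emph{The vector $x_o$ is bounded.} The output $z_p$ is constant, because $\dot z_p=2\beta\trp\Theta_1\beta\alpha\trp x_o$ and $\beta\trp\Theta_1\beta=\diag(\beta_i\trp J\beta_i)=0$. The energy
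\begin{equation}
\label{energy}
H=\half x_o\trp R_ox_o+x_o\trp\alpha z_p
\end{equation}
is then constant too, because $\dot H=w\trp\dot x_o=2w\trp\Theta_2w=0$. With $z_p$ fixed and $R_o>0$, the right side of (\ref{energy}) tends to infinity as $\|x_o\|\to\infty$. So $x_o(t)$ is bounded.

Integrating (\ref{key}) now gives
\begin{equation}
\label{done}
\frac1T\int_0^T(z_p-z_o)\,dt
=C_oR_o^{-1}\Theta_2\,\frac{x_o(T)-x_o(0)}{2T},
\end{equation}
which tends to zero. This completes the proof of the following result.

\begin{theorem}[Petersen \cite{P14}]
\label{main}
If the plant satisfies (\ref{plant}), then every triple $(R_o,R_c,C_o)$ satisfying (\ref{observer}) is a direct coupled linear quantum observer for it.
\end{theorem}

\begin{remark}
In the statement of \cite[Theorem 2]{P14}, the last condition of (\ref{observer}) is printed with $C_o\trp$ in place of $C_o$. This is a misprint: that product is undefined unless $C_o$ is square, and the derivation and the example in \cite{P14} both use (\ref{observer}).
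\end{remark}

\begin{remark}
After showing that $z_p$ is constant, the proofs in \cite{P15,PH16} proceed as follows. They
(a) subtract the equilibrium from $x_o$ and derive a homogeneous equation for the difference,
(b) show that its energy is conserved,
(c) deduce a uniform bound on $\|e^{2\Theta_2R_ot}\|$,
(d) evaluate and estimate $\int_0^Te^{2\Theta_2R_ot}dt$, and
(e) return to the original variables to find the average of $z_o$.
Our second step does the work of (b) and (c), using the given Hamiltonian (\ref{total}), which here equals (\ref{energy}). The single identity (\ref{key}) takes the place of (a), (d) and (e). One could instead replace (b)--(d) by the diagonalization in \cite{VP18}. That route still needs (a) and (e), and it adds a matrix square root and the spectral theorem.
\end{remark}

The next three remarks are not needed for Theorem \ref{main}. They record what else the same two steps give.

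\begin{remark}
The $O(1/T)$ rate contained in the earlier proofs is retained. Along a real solution,
\[
r^2:=\|R_o^{-1/2}w\|^2=2H+z_p\trp\alpha\trp R_o^{-1}\alpha z_p
\]
is constant. Hence the vector
\[
R_o^{1/2}\big(x_o(T)-x_o(0)\big)=R_o^{-1/2}\big(w(T)-w(0)\big)
\]
has norm at most $2r$, and (\ref{done}) yields
\begin{equation}
\label{rate}
\Big\|\frac1T\int_0^T(z_p-z_o)\,dt\Big\|
\le\frac rT\,\big\|C_oR_o^{-1}\Theta_2R_o^{-1/2}\big\|.
\end{equation}
\end{remark}

\begin{remark}
The conditions on $A_p$ and on the form of $\beta$ were used only to obtain $\dot z_p=0$. For any plant, the choice $R_c=C_p\trp\alpha\trp$ gives
\[
\dot z_p=C_pA_px_p+2C_p\Theta_1C_p\trp\alpha\trp x_o.
\]
Thus the proof applies, with $\beta=C_p\trp$ in (\ref{observer}) and any $m_p$, whenever
\[
C_pA_p=0,\qquad C_p\Theta_1C_p\trp=0.
\]
This includes the convergence result \cite[Theorem 1]{PH16}, without the decomposition of the plant used there. Indeed, that result assumes the second of these equations together with $C_p(sI-\Theta_1)^{-1}R_p\equiv0$. The coefficient of $s^{-2}$ in this identity gives $C_p\Theta_1R_p=0$, which is the first equation.
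\end{remark}

\begin{remark}
For real solutions, the argument does not even need the observer equation to be linear. Replace $\half x_o\trp R_ox_o$ by a twice continuously differentiable function $V$ with $V(x_o)/\|x_o\|\to\infty$ as $\|x_o\|\to\infty$. Let $z_o=L\nabla V(x_o)$, where $L\alpha=-I$. The observer equation is then $\dot x_o=2\Theta_2w$ with $w=\nabla V(x_o)+\alpha z_p$, and both steps hold with $L$ in place of $C_oR_o^{-1}$. This is a statement about the classical equations only, since the passage to operators in Remark \ref{real} uses linearity.
\end{remark}

\section{An Example of a Quantum Observer for a One Mode Plant}
Consider the example of \cite{P14}, in which $x_p=[q_p~~p_p]\trp$, $x_o=[q_o~~p_o]\trp$, $A_p=0$, $R_o=I$, $C_p=C_o=[1~~0]$ and $\alpha=[-1~~0]\trp$. The equations (\ref{aug}) become
\[
\dot q_p=0,\quad \dot p_p=2q_o,\quad \dot q_o=2p_o,\quad \dot p_o=2(q_p-q_o).
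\]
The last of these is the identity (\ref{key}): the estimation error is half the force on the observer. Along a real solution, the quantity
\[
r^2=2H+q_p^2=(q_o-q_p)^2+p_o^2
\]
is constant, so the observer momentum satisfies $|p_o|\le r$. Therefore
\[
\Big|\frac1T\int_0^T(q_p-q_o)\,dt\Big|=\frac{|p_o(T)-p_o(0)|}{2T}\le\frac rT,
\]
which is (\ref{rate}). If $q_o(0)=q_p(0)$ and $p_o(0)=r$, then $p_o(t)=r\cos2t$, and equality holds whenever $T$ is an odd multiple of $\pi/2$.

The example also shows why the proof bounds only the observer variables. Since $\dot p_p+\dot p_o=2q_p$ and $p_o$ is bounded, the plant momentum grows linearly when $q_p\neq0$. The total Hamiltonian is indefinite and does not confine the whole state. It does confine $x_o$, because the plant enters it only through the constant $z_p$.

\section{Conclusions}
We have proved the time averaged convergence theorem of \cite{P14} from two facts: the estimation error is a fixed matrix times $\dot x_o$, and conservation of energy keeps $x_o$ bounded along real solutions. The same argument gives an explicit $O(1/T)$ bound and the convergence of the reduced order observer of \cite{PH16}. Since no solution formula is used, it may be possible to adapt the argument to anharmonic quantum observers. This would require a treatment of operator domains, which we have not attempted.

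\end{document}
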